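# A SHARP GAP BETWEEN UNIFORM AND NON-UNIFORM IN TIME STABILITY FOR LINEAR ANALYTIC TWO-FREQUENCY RETARDED EQUATIONS WITH TYPICAL FREQUENCY RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract**
Karafyllis, Pepe and Jiang showed that non-uniform in time asymptotic stability of a periodic retarded system is automatically uniform. We determine how much of this survives for linear systems with two incommensurate frequencies and coefficients that are analytic in one of the two phases. Let $\Gamma(s)$ be the time after which all solutions started in $[0,s]$ remain contracted by the factor $e^{-s}$. For almost every frequency ratio, an asymptotically stable system without disturbances is either uniformly exponentially stable, or some finite iterate of $\Gamma$ eventually dominates $e^s$. This lower bound is optimal, both for ordinary differential equations with two harmonics and for scalar sampled-data equations. For every irrational ratio, and with disturbances allowed, $\Gamma(s)=O(s)$ implies uniform exponential stability. Even this weaker conclusion fails for $C^\infty$ coefficients, for three frequencies and for nonlinear outputs.

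## 1. Introduction

The stability theory of Karafyllis, Pepe and Jiang [14] for Retarded Functional Differential Equations (RFDEs) allows transients to depend on the initial time (see [3] for later developments in the time-invariant case). Their notion of non-uniform in time Robust Global Asymptotic Output Stability (RGAOS) is expressed by an estimate

$$\|Y(t)\|\le\sigma\big(\beta(t_0)\|x_0\|_r,\ t-t_0\big) \tag{1.1}$$

where $\sigma\in KL$ and $\beta$ is positive and continuous. When the output is the state, the property is called RGAS. When $\beta\equiv1$, the two properties are called uniform (URGAOS and URGAS). Lemmas 3.4 and 4.2 of [14] show that the weight $\beta$ can always be removed if the system is periodic, both without and with inputs.

This work asks how far those lemmas extend once a second period is present, as happens when a periodic plant is connected to a sampler with an unrelated period. We consider the systems

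$$\dot x(t)=A\big(t,\alpha t,d(t)\big)\,T_r(t)x,\qquad x(t)\in\mathbb R^n,\quad d\in M_D \tag{1.2}$$

where $\alpha\in(0,1)$ is irrational and the linear map $A(t,\varphi,d)$ has period 1 in $t$ and $\varphi$ and is analytic in $\varphi$.

The answer depends on the rates in (1.1). Call a function $G$ **fractionally exponential** if some iterate $G\circ\dots\circ G$ is at least $e^s$ for all large $s$. The functions $\exp(s^\varepsilon)$ and the increasing solutions of $G\circ G=\exp$ have this property, while $s^k$ and $\exp(\log^k s)$ do not. For almost every $\alpha$, and for systems without disturbances, we prove the following:

- If (1.2) is RGAS but not URGAS, then its settling function $\Gamma$ is fractionally exponential.
- Every superlinear, fractionally exponential $G\in K_\infty$ eventually bounds the settling function of some such system.
- Consequently, when $\sigma$ is exponential, a weight $\beta(t)=\exp(t^k)$ can always be removed, while a weight $\beta(t)=\exp(\exp(t^\varepsilon))$ in general cannot.
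- For equations without delay, decay of the solutions like $\exp(-t^\varepsilon)$ forces uniform exponential stability, while decay like $\exp(-\log^k t)$ does not, however large $k$ is.

For ordinary differential equations the qualitative question goes back to Hahn (see [4]). Conley and Miller [5] constructed a scalar almost periodic equation that is asymptotically stable but not uniformly stable. No such scalar equation has a sufficiently smooth quasi-periodic coefficient, because the integral of a smooth quasi-periodic function with zero mean is recurrent (see the work of Moshchevitin [16,17] on Kozlov's problem). The positive results of [18,4] assume asymptotic stability of all limiting equations, whereas our hypotheses concern one equation only. For the almost Mathieu operator, the growth of transfer matrices along individual orbits is described on the exponential scale in [13]. We have not found in the literature a rate threshold of the above kind, nor a linear ordinary differential equation with analytic quasi-periodic coefficients that is asymptotically but not uniformly asymptotically stable.

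Several tools come from the theory of quasi-periodic operators. Lemma 3.3 is a large deviation estimate in the spirit of [2,8], proved by Lagrange interpolation along orbits as in [12,1]. Proposition 3.5 adapts to compact operators a uniform upper bound of Goldstein and Schlag [9], and its proof uses their avalanche principle [8] (see [6] for general matrix cocycles). The examples use Herman's subharmonicity argument [11] and the alternating approximations behind Khintchine's singular systems [15]. Apart from textbook facts, the versions needed here are proved in full.

Section 2 contains the hypotheses and preliminaries. The lower bound is given in Section 3 and its optimality in Section 4. Section 5 examines the hypotheses, and Section 6 concludes. The longer proofs are in the Appendix.

**Notations** The following conventions are used.

* $T_r(t)x$ is the history $\theta\mapsto x(t+\theta)$, $\theta\in[-r,0]$, and $\|\cdot\|_r$ is the maximum norm on $[-r,0]$. Vectors carry the Euclidean norm.
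* $M_D$ is the set of measurable, locally essentially bounded maps from $\mathbb R^+$ to a non-empty set $D\subseteq\mathbb R^l$. The classes $K_\infty$ and $KL$ are the usual ones.
* $[t]$ is the integer part of $t$, $\|t\|_{\mathbb T}$ is the distance from $t$ to $\mathbb Z$, and $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$.
* Integrals, variations and measures of 1-periodic objects are taken over one period.
* $S_\rho=\{z\in\mathbb C:|\mathrm{Im}\,z|<\rho\}$, and $G^{[m]}$ is the $m$-th iterate of $G$.
* For a compact Hilbert space operator $Y$ with singular values $s_1\ge s_2\ge\dots$, the exterior power $\wedge^jY$ has norm $s_1\cdots s_j$.
* $C$ denotes positive constants, which may change from line to line.

## 2. Main Assumptions and Preliminaries

We study (1.2) under the following hypotheses.

**(Q1)** $A(t,\varphi,d):C^0([-r,0];\mathbb R^n)\to\mathbb R^n$ is a bounded linear map with period 1 in $t$ and in $\varphi$. For each $x$, the map $(t,\varphi,d)\mapsto A(t,\varphi,d)x$ is Borel.

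**(Q2)** There exist $\rho,K>0$ such that, for each $(t,d)$, the complexification of $\varphi\mapsto A(t,\varphi,d)$ extends holomorphically to $S_\rho$ with norm at most $K$.

These hypotheses allow discrete and distributed delays with coefficients analytic on the two-dimensional torus, as well as sampled states $x([t])$. The system is **disturbance-free** if $A$ does not depend on $d$.

For $z\in S_\rho$, let $\Phi(t,t_0;z,d)$ be the solution operator on $C^0([-r,0];\mathbb C^n)$ of the equation $\dot x(t)=A(t,z+\alpha t,d(t))T_r(t)x$. Picard iteration shows that it is well defined and holomorphic in $z$. For integers $j\ge0$,

$$\|\Phi(t,t_0;z,d)\|\le e^{K(t-t_0)},\qquad \Phi(t+j,t_0+j;z,d)=\Phi\big(t,t_0;z+j\alpha,d(\cdot+j)\big). \tag{2.1}$$

We write $\|\Phi(t,t_0)\|$ for $\sup_d\|\Phi(t,t_0;0,d)\|$. Restricting to real initial data changes this norm by a factor of at most 2.

**Definition 2.1:** *For a positive integer $s$, let $\Gamma(s)$ be the least integer $T>s$ such that*

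$$\|\Phi(t,t_0)\|\le e^{-s}\quad\text{for all }t_0\in[0,s]\text{ and }t\ge T,$$

*with $\Gamma(s)=+\infty$ if there is none. We call $\Gamma$ the **settling function** of (1.2). The system is **uniformly exponentially stable** if $\|\Phi(t,t_0)\|\le Ce^{-c(t-t_0)}$ for some $c>0$ and all $t\ge t_0\ge0$.*

The function $\Gamma$ is non-decreasing. By linearity and (2.1), system (1.2) is RGAS in the sense of Definition 3.1 of [14] exactly when $\Gamma$ is finite.

Let $\mathcal Q$ be the set of denominators of the continued fraction convergents of $\alpha$. We use two classical facts about $q\in\mathcal Q$ (see [10]).

**(F1)** $\|j\alpha\|_{\mathbb T}\ge1/(2q)$ for $0<|j|<q$. Every point of $\mathbb R/\mathbb Z$ is within $2/q$ of one of any $q$ consecutive multiples of $\alpha$.

**(F2)** (Denjoy–Koksma) If $f$ is 1-periodic and of bounded variation, then $\big|\sum_{j=0}^{q-1}f(\theta+j\alpha)-q\int f\big|\le\mathrm{Var}\,f$ for all $\theta$.

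The sharp results require an arithmetic condition, which holds for almost every $\alpha$ and for every quadratic irrational.

**(DC)** There exist $a,c>0$ such that $\|k\alpha\|_{\mathbb T}\ge c/(k\log^a(k+1))$ for all $k\ge1$.

Under (DC), consecutive denominators satisfy $q'\le c^{-1}q\log^a(q+1)$, because $\|q\alpha\|_{\mathbb T}<1/q'$. There are $O(\log N)$ denominators up to $N$. Together with the greedy algorithm, this gives:

**(F3)** For all large $X$, the interval $[X,X^{3/2}]$ meets $\mathcal Q$. Every integer $N\ge2$ is a sum of at most $C\log^{a+1}N$ elements of $\mathcal Q$.

The next definition isolates the properties of solution operators that we use.

**Definition 2.2:** *A sequence $\nu_k:\mathbb R\to\mathbb R^+$, $k\ge0$, with $\nu_0\equiv1$ is **admissible** if:*

**(N1)** *$\nu_{k+j}(\theta)\le\nu_k(\theta+j\alpha)\,\nu_j(\theta)$ for all $k,j,\theta$;*

**(N2)** *there exist $\rho,K>0$ and families $\mathcal F_k$ of 1-periodic holomorphic functions on $S_\rho$, bounded by $e^{Kk}$, such that $\nu_k=\sup_{F\in\mathcal F_k}|F|$ on $\mathbb R$.*

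*Its **exponent** $L\in[-\infty,K]$ and its **envelope** $W\ge1$ are*

$$L=\lim_{k\to\infty}\frac1k\int\log\nu_k=\inf_{k\ge1}\frac1k\int\log\nu_k,\qquad W(k)=\max_{0\le j\le k}\ \max_\theta\nu_j(\theta).$$

By Cauchy's estimate, $\nu_k$ is Lipschitz with constant $e^{Kk}/\rho$.

A **cocycle** will mean a bounded, 1-periodic, holomorphic map $B$ from some $S_\rho$ to the bounded operators on a Hilbert space. Put $B_k(z)=B(z+(k-1)\alpha)\cdots B(z)$. The sequence $\|B_k\|$ is admissible, and we denote its exponent by $L(B)$.

Part (i) of the following lemma is a version of a theorem of Furman [7].

**Lemma 2.3:** *Let $(\nu_k)$ be admissible.*

**(i)** *$\max\nu_k\ge e^{kL}$ for all $k\ge1$. For each $L'>L$, we have $\max\nu_k\le e^{kL'}$ for all large $k$. In particular, if $L=0$ then $\log W(k)=o(k)$.*

**(ii)** *There is an integer $\kappa\ge1$ such that, for all integers $q\ge1$ and $k\le2q$, each $F\in\mathcal F_k$ is within $e^{-q}$ on $\mathbb R$ of a trigonometric polynomial of degree at most $\kappa q$. Moreover,*

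$$|\nu_k(\theta)-\nu_k(\theta')|\le2\pi\kappa q\,(1+\max\nu_k)\,|\theta-\theta'|+2e^{-q}. \tag{2.2}$$

**Proof:** (i) The first claim holds because $L$ is an infimum. Choose $j$ and $R$ so that the continuous function $f=\max\{\log\nu_j,-R\}$ satisfies $\int f<jL'$. For $k\ge2j$ put $J=[k/j]-1$. For each $0\le i<j$, (N1) and (N2) give

$$\log\nu_k(\theta)\le2Kj+\sum_{b=0}^{J-1}f\big(\theta+(i+bj)\alpha\big).$$

Average over $i$. The second claim follows because the averages of $f$ along the rotation converge uniformly to $\int f$.

(ii) The Fourier coefficients satisfy $|\hat F(j)|\le e^{2Kq-2\pi\rho|j|}$. For large $\kappa$, truncation at degree $\kappa q$ therefore has error at most $e^{-q}$. Bernstein's inequality for the truncation gives (2.2). ◁

**Lemma 2.4:** *Under (Q1–2), the sequence $\nu_k(\theta)=\sup_d\|\Phi(k,0;\theta,d)\|$ is admissible, and $\nu_k(j\alpha)=\|\Phi(j+k,j)\|$ for all integers $j\ge0$. If its exponent is negative, then (1.2) is uniformly exponentially stable. Otherwise (1.2) is not URGAS.*

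**Proof:** Let $\mathcal F_k$ consist of the functions $\ell(\Phi(k,0;z,d)x)$, where $d\in M_D$ and both $x$ and the functional $\ell$ have norm at most 1. The first two assertions follow from (2.1). If $L<0$, Lemma 2.3(i) and (2.1) give exponential stability. If $L\ge0$, density of $\{j\alpha\}$ modulo 1 gives $\sup_j\|\Phi(j+k,j)\|=\max\nu_k\ge1$ for every $k$, which excludes URGAS. ◁

## 3. A Lower Bound for Non-Uniform in Time Stability

The first theorem extends Lemma 3.4 of [14] to systems (1.2) with exponential $\sigma$ and $\beta$. It allows disturbances and needs no arithmetic condition.

**Theorem 3.1:** *Let $\alpha$ be irrational. The following statements are equivalent for system (1.2) under hypotheses (Q1–2):*

**(a)** *(1.2) is URGAS.*

**(b)** *(1.2) is uniformly exponentially stable.*

**(c)** *There exist $b,c,C>0$ such that $\|\Phi(t,t_0)\|\le Ce^{bt_0}e^{-c(t-t_0)}$ for all $t\ge t_0\ge0$.*

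**(d)** *$\Gamma(s)=O(s)$.*

The second theorem is the main lower bound.

**Theorem 3.2:** *Let $\alpha$ satisfy (DC), and let (1.2) be disturbance-free and satisfy (Q1–2). If (1.2) is RGAS but not URGAS, then there is an integer $m$ such that*

$$\Gamma^{[m]}(s)\ge e^s\quad\text{for all large integers }s.$$

The idea is that each time interval of strong contraction acts like a zero of an analytic function of the phase. Consecutive intervals produce a zero of high order, and the rotation copies this zero to many other phases. The next two lemmas show that analyticity bounds the order.

**Lemma 3.3:** *Let $(\nu_k)$ be admissible with $L=0$, and put $p=2\kappa+1$. For all large $q\in\mathcal Q$, all $k\le q$ and all $\eta\ge e^{-q}$,*

$$\mathrm{mes}\{\theta:\nu_k(\theta)\le\eta\}\le q^7\big(W(2q)^2\eta\big)^{1/p}. \tag{3.1}$$

**Proof:** Write $W=W(2q)$ and suppose that the set in (3.1) has measure $\mu>0$. Choose points $x_1,\dots,x_p$ of this set, one after another, so that

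$$\|x_i-x_{i'}-j\alpha\|_{\mathbb T}\ge\frac{\mu}{4pq}\qquad(i\ne i',\ |j|<q). \tag{3.2}$$

This is possible because each chosen point excludes a set of measure less than $\mu/p$. The $pq$ nodes $z_{ij}=x_i-j\alpha$, $0\le j<q$, are distinct modulo 1, and (N1) gives

$$\nu_{2q}(z_{ij})\le\nu_{2q-k-j}(x_i+k\alpha)\,\nu_k(x_i)\,\nu_j(z_{ij})\le W^2\eta .$$

Since $\max\nu_{2q}\ge1$, Lemma 2.3(ii) provides a trigonometric polynomial $P$ of degree at most $\kappa q$ with $\max|P|\ge1/2$ and $|P(z_{ij})|\le2W^2\eta$.

Put $\omega(x)=|\mathbf e(x)-1|$, so that $\omega(x)\ge4\|x\|_{\mathbb T}$. The function $\mathbf e(\kappa q\theta)P(\theta)$ is a polynomial in $\mathbf e(\theta)$ of degree less than $pq$. Lagrange interpolation gives

$$|P(\theta)|\le2W^2\eta\sum_{i,j}\ \prod_{(i',j')\ne(i,j)}\frac{\omega(\theta-z_{i'j'})}{\omega(z_{ij}-z_{i'j'})}. \tag{3.3}$$

Let $\tilde\omega=\max\{\omega,1/q\}$. The function $\log\tilde\omega$ has variation $2\log(2q)$. Its integral lies in $[0,1/(2q)]$, because $\int\log\omega=0$. By (F2), for $q\ge7$ and all $x$,

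$$q^{-3}\le\prod_{j=0}^{q-1}\tilde\omega(x+j\alpha)\le q^3 .$$

Each product of numerators in (3.3) is therefore at most $q^{3p+1}$.

Group the denominators according to $i'$. For $i'=i$, (F1) shows that $\omega=\tilde\omega$ on every factor, so their product is at least $q^{-3}$. For $i'\ne i$, (F1) shows that at most one factor is smaller than $1/q$. By (3.2) that factor is at least $\mu/(pq)$, so the product is at least $q^{-3}\mu/p$. Hence

$$\tfrac12\le2W^2\eta\cdot pq\cdot q^{6p+1}(p/\mu)^p .$$

Since $p\ge3$, this implies (3.1) for $q\ge4p^{p+1}$. ◁

**Lemma 3.4:** *Let $(\nu_k)$ and $p$ be as in Lemma 3.3. Let $g$ map the positive integers to themselves, with $g(s)>s$ and*

$$\nu_{g(s)-j}(j\alpha)\le e^{-s}\quad\text{for all integers }s\ge1,\ 0\le j\le s. \tag{3.4}$$

*Then $g^{[4p]}(h)>q$ for all large $q\in\mathcal Q$ and all integers $h$ with*

$$8\log\big(qW(2q)\big)\le h\le\frac q{4p}. \tag{3.5}$$

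**Proof:** Put $W=W(2q)$, $k_0=0$ and $k_i=g^{[i]}(h)$ for $i\ge1$. Suppose that $k_{4p}\le q$. By (3.4), $\nu_{k_i-k_{i-1}}(k_{i-1}\alpha)\le e^{-h}$ for $1\le i\le4p$. For $|\theta|\le e^{-h}$ and large $q$, (2.2) and (3.5) give

$$\nu_{k_i-k_{i-1}}(\theta+k_{i-1}\alpha)\le(3+4\pi\kappa qW)e^{-h}\le e^{-h/2}.$$

By (N1), $\nu_{k_{4p}}\le e^{-2ph}$ on an interval of length $2e^{-h}$. Lemma 3.3 with $\eta=e^{-2ph}$ yields $2e^{-h}\le q^7We^{-2h}$, which contradicts (3.5). ◁

**Proof of Theorem 3.1:** Lemma 2.4 gives (a)⇔(b), and (b)⇒(c)⇒(d) is immediate. Assume (d), so that $\Gamma(s)\le C_0s$ for all $s$. Suppose that the sequence of Lemma 2.4 has exponent $L\ge0$. Then $e^{-kL}\nu_k$ is admissible with exponent 0 and satisfies (3.4) with $g=\Gamma$. Let $W$ be its envelope and put $h=[8\log(qW(2q))]+1$. By Lemma 2.3(i), $h=o(q)$. Lemma 3.4 then gives $q<C_0^{4p}h=o(q)$ along $\mathcal Q$, which is impossible. Thus $L<0$, and (b) holds. ◁

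Theorem 3.2 requires a much smaller bound on the envelope. The following proposition and Theorem 3.2 are proved in the Appendix.

**Proposition 3.5:** *Let $\alpha$ satisfy (DC). Let $B$ be a cocycle such that $B_k(\theta)$ is compact for all large $k$ and all real $\theta$. If $L(B)=0$ and $L(\wedge^2B)<0$, then the envelope of $\|B_k\|$ satisfies*

$$\log W(k)\le\log^{2a+5}k\quad\text{for all large }k .$$

## 4. Optimality of the Lower Bound

Theorem 3.2 cannot be improved, even for two very simple classes of equations. Both are regarded as RFDEs with $r=1$. They satisfy (Q1–2) and the standing hypotheses (H1–5) of [14].

**Theorem 4.1:** *Let $\alpha$ satisfy (DC). Let $G\in K_\infty$ be fractionally exponential, with $G(s)/s\to\infty$. Each of the following classes contains a system that is RGAS, is not URGAS, and satisfies $\Gamma(s)\le G(s)$ for all large $s$:*

**(i)** *the ordinary differential equations*

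$$\dot x=\big(A_0+A_1\cos2\pi\alpha t+A_2\sin2\pi\alpha t+A_3\cos2\pi(1-\alpha)t+A_4\sin2\pi(1-\alpha)t\big)x \tag{4.1}$$

*with constant real matrices $A_i$, whose size may depend on $G$;*

**(ii)** *the scalar sampled-data equations*

$$\dot x(t)=b(\alpha t)\,x([t]) \tag{4.2}$$

*where $b$ is a real trigonometric polynomial of period 1.*

*Moreover, the system in (ii) can be chosen so that it is not uniformly stable and satisfies $\|\Phi(t,t_0)\|\le C\exp(G(t_0)-t)$ for all $t\ge t_0\ge0$.*

Combining Theorems 3.2 and 4.1 identifies exactly the rates that force uniformity.

**Corollary 4.2:** *Let $\alpha$ satisfy (DC), and let $G\in K_\infty$ satisfy $G(s)/s\to\infty$. The following statements are equivalent, where "system" means a disturbance-free system (1.2) under (Q1–2):*

**(a)** *$G$ is not fractionally exponential.*

**(b)** *Every system with $\Gamma(s)\le G(s)$ for all large $s$ is URGAS.*

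**(c)** *Every system satisfying $\|\Phi(t,t_0)\|\le Ce^{G(t_0)}e^{-c(t-t_0)}$, for some $c,C>0$ and all $t\ge t_0\ge0$, is URGAS.*

**(d)** *Every system without delay whose solutions are all $O(\exp(-G^{-1}(t)))$ is URGAS.*

**Proof:** The hypothesis in (c) gives $\Gamma(s)\le CG(s)$ for large $s$. Under the hypothesis in (d), the fundamental matrix $X$ with $X(0)=I$ satisfies $\|X(t)\|\le C\exp(-G^{-1}(t))$ and $\|X(t_0)^{-1}\|\le e^{Kt_0}$. This gives $\Gamma(s)\le G((K+2)s)+r+1$ for large $s$.

In all three cases, therefore, $\Gamma\le G^{[3]}$ eventually. If the system is not URGAS, Theorem 3.2 yields $G^{[3m]}(s)\ge e^s$ for large integers $s$. Hence $G^{[3m+1]}(s)\ge e^s$ for large real $s$. Thus (a) implies (b), (c) and (d).

If (a) fails, Theorem 4.1(ii) refutes (b) and (c). The system of Theorem 4.1(i) refutes (d), since the choice $s=[G^{-1}(t)]$ gives $\|\Phi(t,0)\|\le\exp(1-G^{-1}(t))$ for large $t$. ◁

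The proof of Theorem 4.1, given in the Appendix, rests on two lemmas. The first constructs finitely many phases that the orbit of the rotation approaches in turn, with very high precision.

**Lemma 4.3:** *Let $\alpha$ and $G$ be as in Theorem 4.1. There is an integer $M$ with the following property. For all $\Theta\ge100$ and $\varepsilon\in(0,1)$, there exist phases $\xi_1,\dots,\xi_M$, an increasing sequence $T_j\to\infty$ and integers $n_j\in[2T_j,3T_j]$ such that*

$$T_{j+1}\le\exp(T_j^\varepsilon),\qquad\|n_j\alpha-\xi_i\|_{\mathbb T}\le\exp(-T_{j+1}^2)\quad\text{if }j\equiv i\pmod M. \tag{4.3}$$

*Moreover, for all large real $s$,*

$$t\ge4G(s)/\Theta\quad\Longrightarrow\quad4T_j\le t<4T_{j+1}\ \text{ for some }j\text{ with }T_j>\Theta s. \tag{4.4}$$

**Proof:** Suppose that $G^{[m]}(s)\ge e^s$ for large $s$, and put $M=6m+1$. Define

$$g_1(s)=G(s/\Theta)/\Theta,\qquad g(s)=\min\{g_1(s),\exp(s^\varepsilon)\}.$$

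For large $s$ we have $g_1(s)\ge g(s)\ge\Theta s$. Hence $g_1^{[3]}(s)\ge\Theta g_1(\Theta s)=G(s)$.

In $3m$ successive applications of $g$, either the minimum always equals $g_1$, or it equals the exponential at least once. In both cases $g^{[3m]}(s)\ge\exp(s^\varepsilon)$. Consequently $g^{[6m]}(s)\ge\exp(s^3)$ for large $s$.

Take $T_1$ large and put $T_{j+1}=g(T_j)$. Then $T_{j+M}\ge\exp(T_{j+1}^3)$. For $j\le M$, choose any integer $n_j\in[2T_j,3T_j]$. For $j>M$, (F3) gives a denominator in $[2T_j^{1/2},T_j]$. By (F1) we can then choose $n_j\in[2T_j,3T_j]$ with

$$\|(n_j-n_{j-M})\alpha\|_{\mathbb T}\le T_j^{-1/2}.$$

Along each residue class $j\equiv i\pmod M$, the points $n_j\alpha$ converge modulo 1 to some $\xi_i$, and

$$\|n_j\alpha-\xi_i\|_{\mathbb T}\le2T_{j+M}^{-1/2}\le\exp(-T_{j+1}^2).$$

Finally, let $s$ be large and $t\ge4G(s)/\Theta$. Choose $j$ with $4T_j\le t<4T_{j+1}$. Then $G(s)<\Theta T_{j+1}\le G(T_j/\Theta)$, which proves (4.4). ◁

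The one-step map of (4.2) can vanish at the phases $\xi_i$. The transition matrices of (4.1) are invertible, so a substitute for such zeros is needed. Put

$$w(t)=\mathbf e(\alpha t)+\mathbf e((\alpha-1)t),\qquad H(t,\zeta)=\begin{pmatrix}0&1\\1-\zeta w(t)&0\end{pmatrix},\qquad\zeta\in\mathbb C .$$

Let $X(t,t_0;\zeta)$ be the transition matrix generated by $H(t,\zeta)$. It is entire in $\zeta$ and has determinant 1. For $k\in\mathbb Z$,

$$X(t+k,t_0+k;\zeta)=X\big(t,t_0;\zeta\mathbf e(k\alpha)\big). \tag{4.5}$$

**Lemma 4.4:** *There exist $\zeta_*\in\mathbb C$ and $\Lambda\ge1$ such that the cocycle $B(z)=e^{-\Lambda}X(1,0;\zeta_*\mathbf e(z))$ satisfies $L(B)=0$ and*

$$\|B_{2k}(-k\alpha)\|\le e^{-k/2}\quad\text{for all large }k. \tag{4.6}$$

**Proof:** On the Banach space of bounded continuous functions $\mathbb R\to\mathbb C$, define

$$(\mathcal Ky)(t)=\frac12\int_{\mathbb R}e^{-|t-\tau|}w(\tau)y(\tau)\,d\tau .$$

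Then $\mathcal Ky-(\mathcal Ky)''=wy$ and $|(\mathcal Ky)'|\le2\sup|y|$. The operator $\mathcal K$ maps $\mathbf e(\xi t)$ to

$$\sum_{\xi'\in\{\xi+\alpha,\ \xi+\alpha-1\}}\frac{\mathbf e(\xi't)}{1+4\pi^2\xi'^2}.$$

The coefficients are positive, and if $\xi\in[0,1)$ then one of the two values $\xi'$ lies in $[0,1)$. Therefore $(\mathcal K^k1)(0)\ge(1+4\pi^2)^{-k}$, and $\mathcal K$ has positive spectral radius.

Let $\lambda\ne0$ be a spectral point of maximal modulus. It lies on the boundary of the spectrum, so there are $y_k$ of norm 1 with $\mathcal Ky_k-\lambda y_k\to0$. Choose integers $m_k$ such that $\tilde y_k=y_k(\cdot+m_k)$ satisfies $\max_{[0,1]}|\tilde y_k|\ge1/2$. Then

$$\mathbf e(m_k\alpha)\,\mathcal K\tilde y_k-\lambda\tilde y_k\to0\quad\text{uniformly}.$$

The functions $\mathcal K\tilde y_k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\tilde y_k$ therefore converges locally uniformly to some $y\ne0$, and $\mathbf e(m_k\alpha)/\lambda$ converges to some $\zeta_*$. Dominated convergence gives $y=\zeta_*\mathcal Ky$. Thus $\ddot y=(1-\zeta_*w)y$, and both $y$ and $\dot y$ are bounded on $\mathbb R$.

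Let $\Lambda$ be the exponent of the cocycle $X(1,0;\zeta_*\mathbf e(z))$. Subharmonicity in $\zeta$ gives

$$\int\log\|X(k,0;\zeta_*\mathbf e(\theta))\|\,d\theta\ge\log\|X(k,0;0)\|=k .$$

Hence $\Lambda\ge1$, and $L(B)=0$ by construction.

Let $U$ be a unitary matrix of determinant 1 whose first column is proportional to $(y(0),\dot y(0))$. Let $u_\pm,v_\pm$ be the columns of $X(\pm k,0;\zeta_*)U$, so that $|u_\pm|\le C$. The formula for the inverse of a $2\times2$ matrix of determinant 1 gives

$$\|X(k,-k;\zeta_*)\|\le|u_+||v_-|+|v_+||u_-|\le C\big(\|X(-k,0;\zeta_*)\|+\|X(k,0;\zeta_*)\|\big).$$

Such a matrix has the same norm as its inverse. By (4.5), the right-hand side is therefore at most $Ce^{k\Lambda}W(k)$, where $W$ is the envelope of $\|B_k\|$. Since $B_{2k}(-k\alpha)=e^{-2k\Lambda}X(k,-k;\zeta_*)$ and $\log W(k)=o(k)$, estimate (4.6) follows. ◁

**Remark 4.5:** Theorem 4.1(i) also shows that Lemma 4.2 of [14] fails for two frequencies. Add an input $u$ to the right-hand side of (4.1). The transition matrix $\mathcal X$ satisfies $\|\mathcal X(t,\tau)\|\le\|\mathcal X(t,0)\|\|\mathcal X(0,\tau)\|\le Ce^{K\tau}$. The forced response is thus at most $C\sup_{t_0\le\tau\le t}e^{(K+1)\tau}|u(\tau)|$. Hence the system is non-uniformly in time Input-to-State Stable. Its estimate cannot hold with $\beta\equiv1$, for any gain and input weight, because $u=0$ would then give URGAS.

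## 5. The Role of the Hypotheses

The following examples show that even the implication (d)⇒(a) of Theorem 3.1 depends on analyticity, on the number of frequencies and on the choice of output.

The first two are scalar equations

$$\dot x(t)=\big(P([t]\alpha)-1\big)\,x([t]) \tag{5.1}$$

where $P$ is continuous on a torus in which the multiples of $\alpha$ are dense. For integers $k\ge t_0$ we have $x(k+1)=P(k\alpha)x(k)$. If $P(k\alpha)=0$, every solution started by time $k$ vanishes from time $k+1$ on. If $\int\log|P|>0$, then $\max_\theta\prod_{j<k}|P(\theta+j\alpha)|$ grows exponentially in $k$, so (5.1) is not uniformly stable.

**Example 5.1 (smooth coefficients):** Let $\alpha=(\sqrt5-1)/2$. The Fibonacci numbers satisfy $\|F_k\alpha\|_{\mathbb T}=\alpha^k$ for $k\ge2$. Choose a 1-periodic $P\in C^\infty$ with

$$P(\theta)=\exp(-|\theta|^{-1/2})\,\sin\frac{\pi\log|\theta|}{\log\alpha}\quad\text{for small }\theta\ne0 .$$

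Since $\log|P|$ is integrable near 0, we can arrange that $\int\log|P|>0$. We have $P(F_k\alpha)=0$ for all large $k$. Hence $\Gamma(s)\le2s+2$ for large $s$, although (5.1) is not uniformly stable. ◁

**Example 5.2 (three frequencies):** Let $\alpha=(\alpha_1,\alpha_2)$ be a Diophantine vector. Then there is $\varepsilon>0$ such that, for large $N$, any $N$ consecutive multiples of $\alpha$ are $N^{-\varepsilon}$-dense in $\mathbb R^2/\mathbb Z^2$. Fix a large integer $R$ with $R^\varepsilon\ge e^{12}$.

Starting from $h_0=0$, we construct integers $n_j\in[R^j,2R^j)$ and real trigonometric polynomials $h_j$ with $|h_j|\le1/2$ on $S_1$. At step $j\ge1$ put

$$Q_j(\theta)=\prod_{1\le i<j}\big(2\sin\pi(\theta-n_i\alpha_1)\big)^2 .$$

Then $|Q_j|\le e^{7j}$ on $S_1$. Since $\int\log Q_j=0$, a real maximum point $\theta_j$ has $Q_j(\theta_j)\ge1$. By Bernstein's inequality, $Q_j\ge1/2$ within $e^{-12j}$ of $\theta_j$.

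Choose $\theta_j'$ with $\cos2\pi\theta_j'=h_{j-1}(\theta_j)$. Choose $n_j\in[R^j,2R^j)$ with $n_j\alpha$ within $e^{-12j}$ of $(\theta_j,\theta_j')$. Since $|h_{j-1}'|\le1/2$ on $\mathbb R$, there is a real $c_j$ with $|c_j|\le14e^{-12j}$ such that $h_j=h_{j-1}+c_jQ_j$ satisfies

$$h_j(n_j\alpha_1)=\cos2\pi n_j\alpha_2 .$$

The earlier interpolation conditions are preserved. The bound on $h_j$ holds because $\sum_{j\ge1}14e^{-5j}<1/2$.

The limit $h$ is analytic. The function $P(\theta,\theta')=4(\cos2\pi\theta'-h(\theta))$ vanishes at every $n_j\alpha$ and has $\int\log|P|=\log2$. Thus $\Gamma(s)\le2Rs+2$, although (5.1) is not uniformly stable. ◁

**Example 5.3 (nonlinear outputs):** Let $\alpha$ satisfy (DC), put $c(t)=\cos^2\pi t+\cos^2\pi\alpha t$, and consider

$$\dot x_1=-x_1,\qquad\dot x_2=2x_2,\qquad Y=\frac{x_1x_2}{1+c(t)x_2^2}.$$

If $t$ and $\alpha t$ are both within $\delta$ of $\frac12+\mathbb Z$, then $\|k\alpha\|_{\mathbb T}\le4\delta$ for an odd integer $k$ nearest to $2t$. Hence (DC) gives $c(t)^{-1/2}\le C(1+t)^2$, and

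$$|Y(t)|\le\frac{|x_1(t)|}{2\sqrt{c(t)}}\le C(1+t_0)^2e^{-(t-t_0)/2}|x(t_0)| .$$

The system is therefore RGAOS with exponential $\sigma$ and polynomial $\beta$. However, $\liminf_{t\to\infty}c(t)=0$. For $x(t_0)=(1,1)$ this gives $\sup_{t_0}|Y(t_0+T)|=e^T$ for every $T$, so the system is not URGAOS. ◁

## 6. Conclusions

The passage from non-uniform to uniform stability in [14] does not extend from one period to two, even for linear ordinary differential equations with two harmonics. A quantitative form of it does extend. For disturbance-free linear systems under (Q1–2) and (DC), a superlinear bound on the settling function forces uniformity exactly when the bound is not fractionally exponential. With disturbances, or for an arbitrary irrational frequency ratio, we have proved only that a linear bound suffices. The optimal threshold in those cases remains open, as does the least dimension of an example of the form (4.1).

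## Appendix

**Proof of Proposition 3.5:** Put $\nu_k=\|B_k\|$, and take $K\ge1$ with $\|B(z)\|\le e^K$ on $S_\rho$. Choose $\gamma\in(0,1)$ with $L(\wedge^2B)<-10\gamma$. Let $\varepsilon=\gamma/(10p)$, with $p$ as in Lemma 3.3.

Call an integer $l$ a *scale* if $q/4\le l\le q/2$ for some $q\in\mathcal Q$. All scales below are assumed large, and constants do not depend on them. Put $\mu=e^{\gamma l}$. Lemma 2.3(i) gives

$$W(2l)\le\mu,\qquad\max_\theta\|\wedge^2B_l(\theta)\|\le\mu^{-10}.$$

By Lemma 3.3, the set $Z_l=\{\theta:\min(\nu_l(\theta),\nu_{2l}(\theta))<\mu^{-1}\}$ satisfies

$$\mathrm{mes}\,Z_l\le2(4l)^7W(8l)^{2/p}e^{-10\varepsilon l}\le e^{-5\varepsilon l}.$$

Hence $E_l=\bigcup_{0\le j\le e^{2\varepsilon l}}(Z_l-j\alpha)$ has measure at most $e^{-2\varepsilon l}$. Define

$$v_l=\max\{\log\nu_{2l},-\gamma l\}-\max\{\log\nu_l,-\gamma l\},\qquad m_l=\frac1l\int v_l .$$

Note that $|v_l|\le2l$ everywhere.

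*Step 1: For $\theta\notin E_l$, $0\le i<l$ and $1\le J\le e^{\varepsilon l}$,*

$$\Big|\log\nu_{Jl}(\theta+i\alpha)-\sum_{j=0}^{J-1}v_l\big(\theta+(i+jl)\alpha\big)\Big|\le4l. \tag{A1}$$

For bounded operators $X,Z$ and a compact operator $Y$,

$$\big|\,\|XYZ\|\,\|Y\|-\|XY\|\,\|YZ\|\,\big|\le3\,\|X\|\,\|Z\|\,\|\wedge^2Y\|. \tag{A2}$$

Indeed, the left-hand side vanishes when $Y$ has rank at most one. Replacing $Y$ by the first term of its singular value expansion changes the first product by at most $\|X\|\|Z\|s_1s_2$, and the second by at most twice that amount.

Put $Y_j=B_l(\theta+(i+jl)\alpha)$, $P_0=I$ and $P_{j+1}=Y_jP_j$. Let

$$a_j=\frac{\|P_{j+1}\|}{\|P_j\|},\qquad b_j=\frac{\|Y_{j+1}Y_j\|}{\|Y_j\|}.$$

For $j<J$ we have $\mu^{-1}\le\|Y_j\|\le\mu$, $b_j\ge\mu^{-2}$ and $\log b_j=v_l(\theta+(i+jl)\alpha)$. Applying (A2) to $Y_{j+1},Y_j,P_j$ gives

$$|a_{j+1}-b_j|\le3\mu^{-8}/a_j .$$

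Since $a_0\ge\mu^{-1}$, induction shows that the $a_j$ are well defined, that $a_j\ge\mu^{-2}/2$, and that $|a_{j+1}/b_j-1|\le6\mu^{-4}$. Now $\log\|P_J\|=\sum_{j<J}\log a_j$. The left-hand side of (A1) is thus at most

$$|\log a_0|+|\log b_{J-1}|+12J\mu^{-4}\le4l .$$

*Step 2: $|m_l|\le32e^{-\varepsilon l/2}$.*

Because $L=0$, both terms in the definition of $v_l$ have integrals in $[0,\log W(2l)]$. Hence $m_l\to0$ as $l\to\infty$.

By (F3), there is $q\in\mathcal Q$ in $[4le^{\varepsilon l/2},le^{\varepsilon l}]$. So there is a scale $l'=Jl$ with $e^{\varepsilon l/2}\le J\le e^{\varepsilon l}/2$. For $\theta\notin E_l\cup Z_{l'}$, estimate (A1) with $J$ and with $2J$ gives

$$\Big|v_{l'}(\theta)-\sum_{j=J}^{2J-1}v_l(\theta+jl\alpha)\Big|\le8l .$$

For every $\theta$, the left-hand side is at most $4l'$. Integration yields

$$|m_{l'}-m_l|\le8/J+8e^{-2\varepsilon l}\le16e^{-\varepsilon l/2}.$$

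Repeating the passage from $l$ to $l'$ and summing proves the claim.

*Step 3: For all $\theta$ and $2\le N\le e^{\varepsilon l/2}$,*

$$\sum_{j=0}^{N-1}v_l(\theta+j\alpha)\le Cl^{a+3}. \tag{A3}$$

For $k\in\{l,2l\}$, the function $u(z)=\max\{\log\|B_k(z)\|,-\gamma l\}$ is continuous and subharmonic on $S_\rho$, with $|u|\le2Kl$. Fix a smooth $\chi\ge0$ with compact support in $S_\rho$ that equals 1 near $[0,2]$. In the sense of distributions,

$$\Delta(\chi u)=\chi\Delta u+2\,\mathrm{div}(u\nabla\chi)-u\Delta\chi .$$

The first term is a positive measure of mass $\iint u\Delta\chi\le Cl$. The other two are supported away from $[0,2]$. Convolution with $\frac1{2\pi}\log|z|$ gives the Riesz representation

$$u(x)=\int\log|x-\zeta|\,d\lambda(\zeta)+h(x),\qquad x\in[0,2].$$

Here $\lambda$ is a positive measure on the support of $\chi$ with mass at most $Cl$, and $|h'|\le Cl$.

For small $\delta>0$, uniformly for $\zeta$ in a bounded set,

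$$\int_0^1\big|\log|x+\delta-\zeta|-\log|x-\zeta|\big|\,dx\le C\delta\log(1/\delta).$$

To see this, bound the integrand by $2\delta/|x-\mathrm{Re}\,\zeta|$ where $|x-\mathrm{Re}\,\zeta|\ge2\delta$, and integrate each logarithm separately on the remaining interval. It follows that

$$\int|v_l(x+\delta)-v_l(x)|\,dx\le Cl\delta\log(1/\delta).$$

Take $\delta=e^{-(2K+3)l}$ and put $\bar v(x)=\delta^{-1}\int_x^{x+\delta}v_l$. Then $\int\bar v=lm_l$ and $\mathrm{Var}\,\bar v\le Cl^2$. Since $v_l$ has Lipschitz constant at most $2e^{(2K+1)l}/\rho$, we also have $|\bar v-v_l|\le e^{-l}$. By (F2) and (F3), the sum in (A3) is at most

$$Ne^{-l}+Nl|m_l|+Cl^2\log^{a+1}N .$$

Together with Step 2, this gives (A3).

*Step 4: Conclusion.* Let $2l\le k\le e^{\varepsilon l/2}$ and $J=[k/l]-1$. For each $0\le i<l$,

$$\log\nu_k(\theta)\le2Kl+\log\nu_{Jl}(\theta+i\alpha).$$

Insert (A1), average over $i$, and apply (A3) with $N=Jl$. This gives $\log\nu_k\le Cl^{a+2}$ outside $E_l$.

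Every point lies within $e^{-2\varepsilon l}$ of a point outside $E_l$. Inequality (2.2) with $q=k$ therefore yields

$$\max\nu_k\le\exp(Cl^{a+2})+\tfrac12(1+\max\nu_k)+2 .$$

For $k<2l$ we have $\nu_k\le e^{2Kl}$. Thus $\log W(k)\le Cl^{a+2}$ for all $k\le e^{\varepsilon l/2}$.

For every large $k$, (F3) provides a scale $l$ with $2\varepsilon^{-1}\log k\le l\le\log^2k$. Hence $\log W(k)\le C\log^{2a+4}k$, which proves the proposition. ◁

**Proof of Theorem 3.2:** By Lemma 2.4, the sequence $\nu_k(\theta)=\|\Phi(k,0;\theta)\|$ has exponent $L\ge0$.

*Step 1: Passage to a Hilbert space.* Let $\mathcal H=W^{1,2}([-r,0];\mathbb C^n)$, and let $U(z)$ be the restriction of $\Phi(1,0;z)$ to $\mathcal H$. Solutions satisfy $|\dot x(t)|\le Ke^{Kt}\|x_0\|_r$ for almost every $t\ge0$. Hence $U(z)$ is a bounded operator on $\mathcal H$, uniformly in $z\in S_\rho$. It is holomorphic in $z$, because it is uniformly bounded, its compositions with point evaluations are holomorphic, and these functionals span a dense subspace of the dual. Thus $U$ is a cocycle, and $U_k(z)$ is the restriction of $\Phi(k,0;z)$.

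Fix an integer $R\ge r$. The same derivative bound shows that $\Phi(R,0;\theta)$ maps $C^0$ into $\mathcal H$ with norm at most $C$. Consequently there is an integer $b\ge1$ such that

$$\|U_{k+R}(\theta)\|\le e^b\nu_k(\theta),\qquad\nu_{k+R}(\theta)\le e^b\|U_k(\theta+R\alpha)\|. \tag{A4}$$

In particular $L(U)=L$.

Piecewise linear interpolation approximates the embedding $\mathcal H\to C^0$ in norm by operators of finite rank. Since $U_R(\theta)$ factors through this embedding, it is compact. Its singular values satisfy $s_i\le\delta_i$, where $\delta_i\to0$ is a positive sequence independent of $\theta$.

*Step 2: Passage to an exterior power.* Put $L_j=L(\wedge^jU)$ and $L_0=0$. Then

$$L_1=L,\qquad L_j\le jL,\qquad L_j\le\frac1R\sum_{i=1}^j\log\delta_i\to-\infty .$$

There is therefore a largest $j\ge1$ with $L_j=jL$. The cocycle $B=e^{-jL}\wedge^jU$ has $L(B)=0$, and $B_k$ is compact for $k\ge R$.

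If $s_1,s_2,\dots$ are the singular values of $U_k$, then the two largest singular values of $\wedge^jU_k$ are $s_1\cdots s_j$ and $s_1\cdots s_{j-1}s_{j+1}$. Hence, for $k\ge R$,

$$\|\wedge^2B_k\|=e^{-2jkL}\,\|\wedge^{j-1}U_k\|\,\|\wedge^{j+1}U_k\| .$$

It follows that $L(\wedge^2B)=L_{j-1}+L_{j+1}-2jL<0$. Proposition 3.5 thus applies to $B$.

*Step 3: The lower bound.* Put $g(s)=\Gamma(s+b)+R$. For integers $0\le i\le s$, (A4) and Definition 2.1 give

$$\|U_{g(s)-i}(i\alpha)\|\le e^b\,\|\Phi(\Gamma(s+b),i)\|\le e^{-s}.$$

Since $L\ge0$, we have $\|B_k\|\le\|U_k\|^j$. So the sequence $\|B_k\|$ satisfies (3.4). Let $W$ be its envelope and $p$ its constant from Lemma 3.3.

Put $\varepsilon=1/(4a+10)$. For a large integer $h$, (F3) gives $q\in\mathcal Q$ with $\exp(h^\varepsilon)\le q\le\exp(2h^\varepsilon)$. By Proposition 3.5, $\log(qW(2q))=O(h^{1/2})$, so (3.5) holds. Lemma 3.4 gives $g^{[4p]}(h)>\exp(h^\varepsilon)$. Applying this twice, we obtain

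$$g^{[8p]}(h)\ge\exp\big(\exp(\varepsilon h^\varepsilon)\big)\ge e^h\quad\text{for large }h .$$

Finally, $g\le\Gamma^{[b+R+1]}$, because $\Gamma$ is non-decreasing and $\Gamma(s)\ge s+1$. The theorem follows with $m=8p(b+R+1)$. ◁

**Proof of Theorem 4.1:** Let $M$ be given by Lemma 4.3.

*Proof of (i).* Apply Lemma 4.3 with $\Theta=100$ and $\varepsilon=1/(4a+10)$. Take $\zeta_*$, $\Lambda$ and $B$ from Lemma 4.4. Since $\det B=e^{-2\Lambda}$, Proposition 3.5 applies to the envelope $W$ of $\|B_k\|$.

On $(\mathbb C^2)^{\otimes M}$ consider

$$\dot x=\sum_{i=1}^M\Big(I^{\otimes(i-1)}\otimes\big(H(t,\zeta_*\mathbf e(-\xi_i))-\Lambda I\big)\otimes I^{\otimes(M-i)}\Big)x. \tag{A5}$$

Separating real and imaginary parts gives a system (4.1) of dimension $2^{M+1}$ and does not change operator norms. The transition matrix $\mathcal X$ of (A5) is the tensor product of the transition matrices of the factors. By (4.5), for integers $k_0$ and $k\ge0$,

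$$\|\mathcal X(k_0+k,k_0)\|=\prod_{i=1}^M\|B_k(k_0\alpha-\xi_i)\|. \tag{A6}$$

Because $L(B)=0$, the logarithm of $\prod_i\|B_k(\theta-\xi_i)\|$ has non-negative integral. By density of the orbit, $\sup_{k_0\ge0}\|\mathcal X(k_0+k,k_0)\|\ge1$ for every $k$. Thus the system is not URGAS.

Now let $s$ be large, $t_0\in[0,s]$ and $t\ge G(s)/25$. Take $j$ from (4.4), let $i\equiv j\pmod M$, and put $k=[T_j]$. Then

$$[n_j-k,\,n_j+k]\subseteq[T_j,4T_j]\subseteq[t_0,t].$$

By (4.3), (4.6) and the Lipschitz bound following Definition 2.2,

$$\big\|B_{2k}\big((n_j-k)\alpha-\xi_i\big)\big\|\le e^{-k/2}+Ce^{Ck}\exp(-T_{j+1}^2)\le2e^{-k/2}.$$

Apply (A6) between the first and last integers of $[t_0,t]$. Split the $i$-th factor at $n_j-k$ and $n_j+k$. Bound its two outer pieces, and the other $M-1$ factors, by $W([t])$. The two fractional end intervals contribute a constant. We obtain

$$\|\mathcal X(t,t_0)\|\le Ce^{-T_j/2}\,W([t])^{M+1}.$$

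Since $t<4\exp(T_j^\varepsilon)$, Proposition 3.5 gives $\log W([t])\le CT_j^{1/2}$. For large $s$, therefore,

$$\|\mathcal X(t,t_0)\|\le e^{-T_j/4}\le e^{-s}.$$

Hence $\|\Phi(t,t_0)\|\le e^{-s}$ for $t\ge G(s)/25+1$. This shows that $\Gamma(s)\le G(s)$ for all large $s$. In particular, the system is RGAS.

*Proof of (ii).* For any phases $\xi_1,\dots,\xi_M$ put

$$P(\theta)=\prod_{i=1}^M4\sin2\pi(\theta-\xi_i).$$

Since $\alpha$ is irrational, $\int_0^1\mathbf e(k\alpha\tau)\,d\tau\ne0$ for every integer $k$. So there is a real trigonometric polynomial $b$ with

$$1+\int_0^1b(\theta+\alpha\tau)\,d\tau=P(\theta).$$

It satisfies $\max|b|\le K_0$, where $K_0$ depends only on $M$ and $\alpha$. Now choose the phases by Lemma 4.3, with $\Theta=100(K_0+1)$ and $\varepsilon=1/2$.

For integers $k\ge t_0$, solutions of (4.2) satisfy

$$x(k+1)=P(k\alpha)x(k),\qquad|x(t)|\le e^{K_0(t-k)}|x(k)|\quad(t\ge k).$$

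Since $\int\log|P|=M\log2$, we have $\max_\theta\prod_{j<k}|P(\theta+j\alpha)|\ge2^{Mk}$. By density of the orbit, (4.2) is not uniformly stable, and hence not URGAS.

Let $s$ be large, $t_0\in[0,s]$ and $t\ge4G(s)/\Theta$. Take $j$ from (4.4). Then $t_0\le n_j\le t-1$, and (4.3) gives

$$|P(n_j\alpha)|\le C\exp(-T_{j+1}^2)\le C\exp(-t^2/16).$$

Therefore

$$|x(t)|\le C\exp(K_0t-t^2/16)\|x_0\|_r\le e^{-t-1}\|x_0\|_r .$$

Thus there is $s_0$ such that

$$\|\Phi(t,t_0)\|\le e^{-t}\quad\text{for }s\ge s_0,\ \ t_0\in[0,s],\ \ t\ge4G(s)/\Theta+1. \tag{A7}$$

This gives $\Gamma(s)\le G(s)$ for all large $s$, and the system is RGAS.

For $t_0\le t\le4G(s)/\Theta+1$, the choice of $\Theta$ gives

$$\|\Phi(t,t_0)\|\le e^{K_0t}\le e^{K_0+1}e^{G(s)-t}.$$

Combining this with (A7) for $s=\max\{t_0,s_0\}$ yields $\|\Phi(t,t_0)\|\le C\exp(G(t_0)-t)$ for all $t\ge t_0\ge0$. ◁
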